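\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Lipschitz-free Stochastic Center-of-gravity Method\\ with Time-varying Step-size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize an expectation of convex functions over a convex body in $\R^n$ with no assumption on the size of the subgradients. Suppose only that the difference of the sample values at any two fixed points has $p$-th moment at most $\sigma^p$, where $1<p\le2$. A center-of-gravity method with soft cuts, tuned to $\sigma$ and $p$, then has expected ergodic error $O(\sigma(n/t)^{1-1/p})$ after $t$ stochastic subgradients. For $t\ge n$ this is optimal up to an absolute constant on the Euclidean ball. If only the central moment is bounded, the objective can be any convex function. In that case a variant that knows neither $\sigma$ nor $p$ reaches accuracy $O(\eps)$ with probability $3/4$ from $n(1+(64\sigma/\eps)^{p/(p-1)})$ subgradients, up to a logarithmic factor. Access to whole sample functions removes the logarithm, and the resulting rate is optimal on every convex body. The bounds count oracle calls or samples, not arithmetic operations.
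\end{abstract}

\section{Introduction}
Consider the stochastic convex optimization problem
\[
F^*=\inf_{x\in\X^\circ}F(x),\qquad F(x)=\E f_\xi(x),
\]
where $\X\subset\R^n$ is a compact convex set with nonempty interior $\X^\circ$ and diameter $R$. Each sample function $f_\xi:\X^\circ\to\R$ is convex, and $\E|f_\xi(x)|<\infty$ for each $x\in\X^\circ$. At iteration $s$ a method chooses $x_s\in\X^\circ$ and receives $g_s=g_{\xi_s}(x_s)\in\partial f_{\xi_s}(x_s)$, where $\xi_s$ is a fresh independent sample. Both $f_\xi(x)$ and $g_\xi(x)$ are jointly measurable. We write $\Delta(x)=F(x)-F^*$. The norm $\|\cdot\|$ is Euclidean, and $C$ denotes absolute constants.

The projected subgradient method (PSG) and mirror descent are usually analyzed under the following Lipschitz assumption. Here and below, $1<p\le2$.

\begin{assumption}\label{a:lip}
$\E\|g_\xi(x)\|^p\le L^p$ for all $x\in\X^\circ$.
\end{assumption}

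The optimal dimension-free rate is then of order $RL/t^{1-1/p}$ \cite{NY,Vural}. Likelihood and portfolio problems often violate this assumption.

\begin{example}\label{ex}
Let $\X$ be the unit disc and $f_\xi(x)=-\log(1-\xi^Tx)$, where $\xi$ has a density on the unit circle that is bounded above and away from zero. Every sample function is unbounded on $\X^\circ$, and $\E\|g_\xi(x)\|\to\infty$ as $\|x\|\to1$.
\end{example}

For exact subgradients, Xia, Zhang and Zhu \cite{XZZ} gave a family of time-varying step-sizes for which PSG satisfies
\begin{equation}\label{eq:xzz}
\Delta\left(\frac1t\sum_{s=1}^tx_s\right)\le\frac{3R}{2\sqrt t}\max_{s\le t}\|g_s\|
\end{equation}
without Assumption \ref{a:lip}. This yields a rate only when the growth of $\|g_s\|$ is controlled, and such control is also required by their gliding method \cite{ZZX}, which treats stochastic subgradients. Other stochastic results bound the subgradients in terms of a reference function \cite{Lu} or of the objective gap \cite{Grimmer,Kovalev}. The radial method \cite{Renegar} needs no such condition but uses exact information.

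Conditions on subgradients can be dropped if the sample functions are uniformly bounded, say $|f_\xi|\le M$. The barrier method of Rakhlin and Sridharan \cite{RS}, used with the universal barrier \cite{NN}, then has error
\begin{equation}\label{eq:bar}
O\left(M\sqrt{n\log t/t}\right).
\end{equation}
In the same setting, the center-of-gravity method of \cite{FGV} estimates a mean subgradient before each cut, while minimizing the sample average can fail already for $n=2$ \cite{Feldman}. These upper bounds do not apply to Example \ref{ex}.

We assume only a moment bound of the kind used to compare \emph{two fixed points} by sampling.

\begin{assumption}\label{a:val}
$\E|f_\xi(x)-f_\xi(y)|^p\le\sigma^p$ for all $x,y\in\X^\circ$.
\end{assumption}

There is no supremum inside the expectation. Assumption \ref{a:lip} implies Assumption \ref{a:val} with $\sigma=RL$, and $|f_\xi|\le M$ implies it with $\sigma=2M$. Example \ref{ex} satisfies it with $p=2$, because $|\log(1-r\cos\theta)|\le|\log(1-\cos\theta)|$ for $0\le r\le1$.

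Our main result (Section \ref{s:family}) is that Assumption \ref{a:val} alone gives the expected ergodic rate $C\sigma(n/t)^{1-1/p}$ on every convex body, with one subgradient per sample and no function values. Section \ref{s:noise} restricts only the noise $f_\xi-F$, so that $F$ itself may be unbounded. There we adapt to unknown $\sigma$ and $p$ at the price of a logarithm and a constant failure probability, and we remove the logarithm when whole sample functions are available. Section \ref{s:lower} proves the corresponding lower bounds.

The method descends from the center-of-gravity method \cite{Levin,Newman}. Soft updates of a density appear in probabilistic bisection \cite{Horstein}, and with log-concave densities and their centroids in \cite{PPS}. The surrogate $z-z^2$ and the idea of averaging over step-sizes are those of MetaGrad \cite{MetaGrad}, which assumes bounded subgradients. Influence functions for heavy tails go back at least to \cite{Catoni}. What we add is a clipped cut whose gain can be bounded with no reference to the size of the subgradient (Lemma \ref{l:cut}), and a comparison with contracted copies of the method's own past densities, which avoids the logarithm in \eqref{eq:bar}.

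\section{A Family of Step-sizes}\label{s:family}
Put $c=1/2000$ and
\[
\psi(z)=\begin{cases}2z+\frac14,& z\le-\frac12,\\ z-z^2,&|z|\le\frac12,\\ \frac14,& z\ge\frac12.\end{cases}
\]
For a probability distribution $\mu$, let $\mu[a]$ be the mean of a function $a$ under $\mu$. Starting from the uniform density $\mu_1$ on $\X$, the method iterates
\begin{equation}\label{eq:method}
\left\{\begin{aligned}
x_s&=\int_\X y\,\mu_s(y)\,dy,\qquad g_s\in\partial f_{\xi_s}(x_s),\\
\mu_{s+1}(y)&\propto\Big(\mu_s(y)\exp\psi\big(\eta_s\,g_s^T(x_s-y)\big)\Big)^{\frac{s}{s+1}},\qquad y\in\X.
\end{aligned}\right.
\end{equation}
Let $\Sigma_s$ be the covariance matrix of $\mu_s$. For a parameter $\rho>0$, the step-size is
\begin{equation}\label{eq:step}
\eta_s=\min\left\{\lambda_s,\ \frac{c}{\sqrt{g_s^T\Sigma_sg_s}}\right\},\qquad
\lambda_s=\frac1\rho\left(\frac ns\right)^{1/p},
\end{equation}
with $c/0=\infty$. Each $\mu_s$ is log-concave, continuous and positive on $\X$. Hence $x_s\in\X^\circ$, and the method is always well defined.

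We first state the finite-variance case, which is contained in Theorem \ref{t:general} below.

\begin{theorem}\label{t:main}
If Assumption \ref{a:val} holds with $p=2$, then method \eqref{eq:method} with step-size \eqref{eq:step} and $\rho=\sigma>0$ satisfies, for every $t\ge1$,
\[
\E\,\Delta\left(\frac1t\sum_{s=1}^tx_s\right)\le C\sigma\sqrt{\frac nt}.
\]
\end{theorem}

\begin{remark}
In contrast to \eqref{eq:xzz}, the bound is known before the run and does not involve the observed subgradients. It does not depend on the size or shape of $\X$ either. The factor $\sqrt n$ is unavoidable under Assumption \ref{a:val}, by Theorem \ref{t:lower}.
\end{remark}

\begin{remark}
The second term in \eqref{eq:step} normalizes the subgradient by its spread under $\mu_s$. This biases the update. However, a clipped step also removes a fixed fraction of the mass of $\mu_s$, and the proof uses this gain to pay for the bias.
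\end{remark}

The general result allows heavy tails, a misspecified $\sigma$, and the weak ergodic weights $s^{k/2}$ of \cite{XZZ}.

\begin{theorem}\label{t:general}
Under Assumption \ref{a:val}, for all $\rho>0$, $k\ge0$ and $t\ge1$, method \eqref{eq:method} with step-size \eqref{eq:step} satisfies
\begin{equation}\label{eq:general}
\E\,\Delta\left(\frac{\sum_{s=1}^ts^{k/2}x_s}{\sum_{s=1}^ts^{k/2}}\right)
\le C\left(1+\frac k2\right)\left(\rho+\frac{\sigma^p}{\rho^{p-1}}\right)\left(\frac nt\right)^{1-1/p}.
\end{equation}
\end{theorem}

We use two standard facts \cite[Section 5]{LV}. An affine function of a log-concave random vector is a log-concave random variable, where constants count as log-concave. Every log-concave real random variable $W$ satisfies
\begin{equation}\label{eq:borell}
(\E|W|^3)^{1/3}\le6\,\E|W|.
\end{equation}

The function $\psi$ is concave, with $\psi(0)=0$, $\psi'(0)=1$ and $0\le\psi'\le2$. Also $|\psi'(z+h)-\psi'(z)|\le2\min\{1,|h|\}\le2|h|^{p-1}$, so
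\begin{equation}\label{eq:taylor}
\psi(z+h)\ge\psi(z)+\psi'(z)h-2|h|^p.
\end{equation}
Set $b=c^2$ and $\chi(z)=b\,\psi(z/b)$. Then $\chi$ is nondecreasing and $2$-Lipschitz, and concavity and \eqref{eq:taylor} give
\begin{equation}\label{eq:chi}
z-\frac2b|z|^p\le\chi(z)\le\min\left\{\psi(z),\frac b4\right\}.
\end{equation}

\begin{lemma}\label{l:cut}
Let $\mu$ be a log-concave density on a convex body, and let $Z$ be an affine function with $\mu[Z]=0$. Put
\[
\tau=\min\left\{1,\frac{c}{\sqrt{\mu[Z^2]}}\right\},\qquad a=\psi(\tau Z)-\log\mu\big[e^{\psi(\tau Z)}\big].
\]
Then $a$ is concave, $\mu[e^a]=1$, and $a\ge\chi(Z)$ at every point.
\end{lemma}

\begin{proof}
Only the last claim needs proof. For every real $z$,
\begin{equation}\label{eq:cubic}
e^{\psi(z)}\le1+z-\tfrac12z^2+2|z|^3.
\end{equation}
For $|z|\le\frac12$ this is Taylor's formula, since the third derivative of $e^{z-z^2}$ is at most $4\sqrt2\,e^{1/4}<12$ in absolute value there. As $z$ moves away from this interval in either direction, the right side is nondecreasing and the left side is nonincreasing.

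Let $v=\tau\sqrt{\mu[Z^2]}\le c$. By \eqref{eq:borell} and \eqref{eq:cubic},
\[
\mu\big[e^{\psi(\tau Z)}\big]\le1-\tfrac12v^2+432v^3\le1-\tfrac14v^2,
\]
so $a\ge\psi(\tau Z)+v^2/4$. If $\tau=1$, or at a point where $Z\le0$, this is at least $\psi(Z)$. In the remaining case $v=c$ and $\psi(\tau Z)\ge0$, so it is at least $b/4$. Now apply \eqref{eq:chi}.
\end{proof}

The next lemma shows that, as a comparator, a log-concave distribution is nearly as good as its centroid.

\begin{lemma}\label{l:mean}
Let Assumption \ref{a:val} hold, $x\in\X^\circ$ and $\lambda>0$. Let $\pi$ be a log-concave density on $\X$ or a point mass in $\X^\circ$, with centroid $z$. Then $Z(y)=\lambda g_\xi(x)^T(x-y)$ satisfies
\[
\E\,\pi[\chi(Z)]\ge\lambda\big(F(x)-F(z)\big)-\kappa(\lambda\sigma)^p,\qquad\kappa=2592/b.
\]
\end{lemma}

\begin{proof}
Fix $\xi$ and put
\[
d=\lambda\big(f_\xi(x)-f_\xi(z)\big),\qquad m=\lambda\,\pi\big[|f_\xi(x)-f_\xi(\cdot)|\big],\qquad B=|d|+2m.
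\]
By Minkowski's inequality, $\E B^p\le(3\lambda\sigma)^p$, so $B$ is almost surely finite. The subgradient inequality gives $\pi[Z]\ge d$ and $\pi[Z_-]\le m$, where $Z_-=\max\{-Z,0\}$.

Let $W=Z$ if $\pi[Z]\le B$, and $W=BZ/\pi[Z]$ otherwise. In both cases $\pi[|W|]=\pi[W]+2\pi[W_-]\le2B$. By \eqref{eq:chi} and \eqref{eq:borell},
\[
\pi[\chi(W)]\ge\pi[W]-\frac2b(12B)^p\ge\pi[W]-\frac{288}bB^p.
\]
In the first case $\pi[W]\ge d$. In the second case $\chi(Z)\ge\chi(W)-2Z_-$, because $\chi$ is nondecreasing and $2$-Lipschitz, and $\pi[W]-2\pi[Z_-]\ge B-2m\ge d$. Thus in both cases
\[
\pi[\chi(Z)]\ge d-\frac{288}{b}B^p.
\]
Taking the expectation over $\xi$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:general}]
Let $a_s$ be the function of Lemma \ref{l:cut} for $\mu_s$ and $Z_s(y)=\lambda_sg_s^T(x_s-y)$. Put $G_0=0$ and $G_s=\sum_{j\le s}j\,a_j$. These functions are concave. By induction, \eqref{eq:method} gives $\mu_s\propto\exp(G_{s-1}/s)$. Since $\mu_s[e^{a_s}]=1$, we may define $\Lambda_0=0$ and
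\[
\Lambda_s=s\log\int_\X e^{G_{s-1}/s}=s\log\int_\X e^{G_s/s}.
\]
Let $h(\pi)=-\pi[\log\pi]$ denote entropy. By nonnegativity of relative entropy, every density $\pi$ on $\X$ satisfies
\begin{equation}\label{eq:gibbs}
\pi[G_s]+s\,h(\pi)\le\Lambda_s,\qquad
\pi[G_{s-1}]+s\,h(\pi)\le\Lambda_s=\mu_s[G_{s-1}]+s\,h(\mu_s).
\end{equation}
The equality, together with the first inequality at index $s-1$ and $\pi=\mu_s$, gives $\Lambda_s\le\Lambda_{s-1}+h(\mu_s)$. Hence
\begin{equation}\label{eq:entropy}
\Lambda_t\le\sum_{j=1}^th(\mu_j).
\end{equation}

Fix $u\in\X^\circ$. For $0<\delta<1$ let $\pi_{j,\delta}$ be the image of $\mu_j$ under $y\mapsto(1-\delta)u+\delta y$. For every concave $G$,
\begin{equation}\label{eq:contract}
\pi_{j,\delta}[G]\ge(1-\delta)G(u)+\delta\mu_j[G],\qquad h(\pi_{j,\delta})=h(\mu_j)+n\log\delta.
\end{equation}
Insert $\pi_{j,\delta}$ in the second inequality of \eqref{eq:gibbs} with $s=j$, divide by $1-\delta$ and let $\delta\uparrow1$. This gives the familiar annealing estimate (compare \cite{KV})
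\begin{equation}\label{eq:anneal}
\mu_j[G_{j-1}]\ge G_{j-1}(u)-nj.
\end{equation}
Next insert $\pi_{j,1/4}$ in the first inequality of \eqref{eq:gibbs} with $s=t$, and average over $j\le t$. The entropies cancel against \eqref{eq:entropy}, and we obtain
\begin{align}
nt\log4&\ge\frac34G_t(u)+\frac1{4t}\sum_{j=1}^t\mu_j[G_t]&&\text{(by \eqref{eq:contract})}\nonumber\\
&\ge\frac34G_t(u)+\frac1{4t}\sum_{j=1}^t\Big(G_{j-1}(u)+\sum_{s=j}^ts\,\mu_j[a_s]\Big)-\frac{nt}4&&\text{(by \eqref{eq:anneal})}\nonumber\\
&\ge\sum_{s=1}^ts\left(\Big(1-\frac s{4t}\Big)\chi(Z_s(u))+\frac1{4t}\sum_{j=1}^s\mu_j[\chi(Z_s)]\right)-\frac{nt}4&&\text{(by Lemma \ref{l:cut}).}\label{eq:path}
\end{align}

Write $D_s=\E\Delta(x_s)\in[0,\sigma]$ and $A_s=s\lambda_s=\rho^{-1}n^{1/p}s^{1-1/p}$. For $j\le s$, both $x_s$ and $\mu_j$ are determined by $\xi_1,\dots,\xi_{s-1}$, and $\mu_j$ has centroid $x_j$. Lemma \ref{l:mean}, applied conditionally on these samples, yields
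\begin{align*}
s\,\E\chi(Z_s(u))&\ge A_s\big(D_s-\Delta(u)\big)-\kappa n(\sigma/\rho)^p,\\
s\,\E\mu_j[\chi(Z_s)]&\ge A_s(D_s-D_j)-\kappa n(\sigma/\rho)^p.
\end{align*}
Take expectations in \eqref{eq:path} and let $\Delta(u)\downarrow0$. Since $A_s$ is increasing and $\log4+\frac14<2$, we get for every $t\ge1$
\begin{equation}\label{eq:self}
\sum_{s=1}^tA_sD_s\le Pt+\frac{A_t}4\sum_{s=1}^tD_s,\qquad P=n\big(2+\kappa(\sigma/\rho)^p\big).
\end{equation}

Let $Q=\max_{r\le t}r^{-1}\sum_{s\le r}A_sD_s$. As $1/A_s$ is decreasing, summation by parts gives, for $r\le t$,
\begin{equation}\label{eq:abel}
\sum_{s=1}^rD_s\le Q\sum_{s=1}^r\frac1{A_s}\le\frac{pQr}{A_r}\le\frac{2Qr}{A_r}.
\end{equation}
Using \eqref{eq:self} at a maximizing $r$, we find $Q\le P+Q/2$. Therefore
\[
\frac1t\sum_{s=1}^tD_s\le\frac{4P}{A_t}=4\big(2\rho+\kappa\sigma^p\rho^{1-p}\big)\left(\frac nt\right)^{1-1/p}.
\]
Each normalized weight in \eqref{eq:general} is at most $(1+k/2)/t$, so Jensen's inequality gives \eqref{eq:general}.
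\end{proof}

Table \ref{tab} places Theorem \ref{t:general} among the earlier guarantees. The first two rows are dimension-free and come from much cheaper iterations, since \eqref{eq:method} requires integration over $\X$.

\begin{table}[ht]
\centering
\caption{Orders of ergodic convergence and the quantities they depend on}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Method & Quantity to be controlled & Error\\
\midrule
Mirror descent \cite{NY,Vural} & $L^p=\sup_x\E\|g_\xi(x)\|^p$ & $RL/t^{1-1/p}$\\
Lipschitz-free PSG \cite{XZZ} (no noise) & $\max_{s\le t}\|g_s\|$ & $R\max_{s\le t}\|g_s\|/\sqrt t$\\
Barrier method \cite{RS} & $M=\sup_{\xi,x}|f_\xi(x)|$ & $M\sqrt{n\log t/t}$\\
Method \eqref{eq:method} with $\rho=\sigma$ & $\sigma^p=\sup_{x,y}\E|f_\xi(x)-f_\xi(y)|^p$ & $\sigma(n/t)^{1-1/p}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Arbitrary Convex Objectives}\label{s:noise}
Assumption \ref{a:val} forces $\Delta\le\sigma$. We now leave $F$ unrestricted and make assumptions only on the noise
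\[
\zeta(x,y)=f_\xi(x)-f_\xi(y)-\big(F(x)-F(y)\big).
\]

\begin{assumption}\label{a:noise}
$\E|\zeta(x,y)|^p\le\sigma^p$ for all $x,y\in\X^\circ$.
\end{assumption}

The function $F$ is continuous and has an affine minorant, so $F^*$ is finite and each set $\X_\eps=\{x\in\X^\circ:\Delta(x)\le\eps\}$, $\eps>0$, has positive volume. If $0<\delta<\eps/V\le1$ and $\Delta(u)$ is small enough, then $(1-\delta)u+\delta\X_V\subset\X_\eps$. Hence
\begin{equation}\label{eq:vol}
\vol\X_V\le(V/\eps)^n\vol\X_\eps,\qquad 0<\eps\le V.
\end{equation}

\subsection{Step-size without Knowledge of $\sigma$ and $p$}
We treat the step-size as one more unknown. The quantity $\lambda g^T(x-y)$ is linear in $(w,\lambda)=(\lambda y,\lambda)$, so log-concavity is preserved in these variables. Choose a smallest accuracy of interest $\eps_0>0$, and let $\mu_1$ be uniform on the truncated cone
\[
\mathcal K=\{(\lambda y,\lambda):y\in\X,\ 0\le\lambda\le b/\eps_0\}\subset\R^{n+1}.
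\]
Iterate
\begin{equation}\label{eq:cone}
\left\{\begin{aligned}
x_s&=\mu_s[w]/\mu_s[\lambda],\qquad Z_s(w,\lambda)=g_s^T(\lambda x_s-w),\\
\mu_{s+1}&\propto\mu_s\,e^{\psi(\tau_sZ_s)},\qquad\tau_s=\min\big\{1,\ c/\sqrt{\mu_s[Z_s^2]}\big\}.
\end{aligned}\right.
\end{equation}
The centroid of $\mu_s$ is interior to $\mathcal K$, so $x_s\in\X^\circ$. The only inputs are $\X$ and $\eps_0$.

Let $V>0$ be any number with $\vol\X_V\ge\frac12\vol\X$. Such a number exists for every $F$. The next theorem uses a local condition that is weaker than Assumption \ref{a:noise}.

\begin{theorem}\label{t:adapt}
Let $\eps_0\le\eps\le V$ and $\sigma\ge0$, and suppose that
\begin{equation}\label{eq:local}
\E|\zeta(x,y)|^p\le\sigma^p\big(1+\Delta(x)/\eps\big)^{p-1}\qquad\text{for all }x\in\X^\circ,\ y\in\X_\eps.
\end{equation}
If $N\ge\max\{200,(64\sigma/\eps)^{p/(p-1)}\}$ and $t\ge16b^{-1}N(n+1)\log(8NV/\eps_0)$, then method \eqref{eq:cone} satisfies
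\begin{equation}\label{eq:adapt}
\frac1t\sum_{s=1}^t\E\min\{\Delta(x_s),N\eps\}\le50\eps.
\end{equation}
In particular, an iterate chosen uniformly from $x_1,\dots,x_t$ has error at most $200\eps$ with probability at least $3/4$.
\end{theorem}

\begin{proof}
We first estimate one step. Fix $x\in\X^\circ$, $y\in\X_\eps$ and $\theta\in[\frac1{4N},\frac1{2N}]$. Put $d=\Delta(x)/\eps$, $z=\zeta(x,y)/\eps$ and $\omega=\sigma/\eps$. Then $\E z=0$, $\E|z|^p\le\omega^p(1+d)^{p-1}$, and
\[
\theta\omega^p\le\theta^{p-1}\omega^p\le1/64.
\]
We claim that
\begin{equation}\label{eq:onestep}
\E\,\psi\big(\theta(d-1+z)\big)\ge\theta\left(\frac{\min\{d,N\}}8-3\right)\ge\frac{\min\{d,N\}-48}{32N}.
\end{equation}
The second inequality follows from the range of $\theta$.

Suppose that $\theta(d-1)\le1$. We have $\psi(r)\ge r/4$ on $[0,1]$ and $\psi(r)\ge2r$ for $r\le0$, so $\psi(\theta(d-1))\ge\theta(d/4-2)$. By \eqref{eq:taylor}, the left side of \eqref{eq:onestep} is at least
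\[
\theta(d/4-2)-2\theta^p\omega^p(1+d)\ge\theta(d/8-3).
\]

Suppose instead that $\theta(d-1)>1$. Then $d>3$, so $1+d\le2(d-1)$. Since $\psi(r)\ge\frac14-2(\frac12-r)_+$, the left side of \eqref{eq:onestep} is at least
\[
\frac14-2\theta\,\E\Big(|z|-\frac{d-1}2\Big)_+\ge\frac14-2\theta\Big(\frac2{d-1}\Big)^{p-1}\E|z|^p\ge\frac14-8\theta\omega^p\ge\frac18\ge\frac{\theta N}8.
\]
This proves \eqref{eq:onestep}.

Let $\lambda_0=b/(2N\eps)$, and let $\pi$ be uniform on
\[
\mathcal S=\{(\lambda y,\lambda):y\in\X_\eps,\ \lambda_0/2\le\lambda\le\lambda_0\}\subset\mathcal K.
\]
By \eqref{eq:vol},
\[
\frac{\vol\mathcal K}{\vol\mathcal S}\le\frac{\vol\X}{\vol\X_\eps}\left(\frac{4N\eps}{\eps_0}\right)^{n+1}\le\left(\frac{8NV}{\eps_0}\right)^{n+1}.
\]
The choice of $x_s$ gives $\mu_s[Z_s]=0$, so Lemma \ref{l:cut} shows that $\mu_{t+1}\ge\mu_1\exp\sum_{s\le t}\chi(Z_s)$. Integrating over $\mathcal S$ and using Jensen's inequality, we obtain
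\begin{equation}\label{eq:budget}
\sum_{s=1}^t\pi[\chi(Z_s)]\le(n+1)\log(8NV/\eps_0).
\end{equation}
On $\mathcal S$, the subgradient inequality gives $Z_s(\lambda y,\lambda)\ge\lambda(\Delta(x_s)-\eps+\zeta(x_s,y))$, with $\zeta$ evaluated at $\xi_s$. Condition on the past and apply \eqref{eq:onestep} with $\theta=\lambda\eps/b$. As $\chi$ is nondecreasing,
\[
\E\,\pi[\chi(Z_s)]\ge\frac{b}{32N\eps}\big(\E\min\{\Delta(x_s),N\eps\}-48\eps\big).
\]
Together with \eqref{eq:budget} and the lower bound on $t$, this gives \eqref{eq:adapt}. The last claim is Markov's inequality, since $N\ge200$.
\end{proof}

\begin{remark}
Without noise, taking $\eps_0=\eps$ gives $O(n\log(2V/\eps))$ oracle calls, the order of the classical center-of-gravity method. If $\Delta\le N\eps$ on $\X^\circ$, then \eqref{eq:adapt} also bounds the expected error of the plain ergodic average.
\end{remark}

\begin{remark}
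If $\E\zeta(x,y)^2\le B(\Delta(x)+\Delta(y))$ for all $x,y$, then \eqref{eq:local} holds with $p=2$ and $\sigma^2=B\eps$. The same method then needs only $n(1+B/\eps)$ calls, up to the logarithm. For instance, if $F$ is $\gamma$-strongly convex and $\E\zeta(x,y)^2\le\nu^2\|x-y\|^2$, one can take $B=4\nu^2/\gamma$, however steep $F$ is.
\end{remark}

\begin{remark}
The proof also applies to an oracle $g_s=F'(x_s)+z_s$, where $F'(x_s)\in\partial F(x_s)$ and $z_s$ has conditional mean zero and conditional covariance at most $\nu^2I$. One replaces $\zeta(x_s,y)$ by $z_s^T(x_s-y)$ and obtains $n(1+R^2\nu^2/\eps^2)$ calls, up to the logarithm. A bound of this form was proved in \cite{MOSZ} for Lipschitz objectives and noise that is bounded in each direction with high probability. Here second moments suffice.
\end{remark}

\subsection{Sample Complexity without the Logarithm}
Classical sample bounds for stochastic programs assume light tails and contain the logarithm of a Lipschitz constant \cite{SN}. If the sample functions can be evaluated everywhere, neither is needed, and the dependence on $V$ disappears as well. The estimator combines the median of means \cite{NY} with a volume argument of the kind used for the exponential mechanism in \cite{BST}.

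\begin{theorem}\label{t:sample}
Let Assumption \ref{a:noise} hold with known $\sigma>0$ and $p$. Let $0<\beta<1$, $\ell=8n+\lceil\log_2(1/\beta)\rceil$ and $t\ge\ell$. There is a randomized estimator $\hat x$, based on the functions $f_{\xi_1},\dots,f_{\xi_t}$, such that with probability at least $1-\beta$,
\[
\Delta(\hat x)\le C\sigma\left(\frac{n+\log(1/\beta)}t\right)^{1-1/p}.
\]
\end{theorem}

\begin{proof}
Fix $x_0\in\X^\circ$. Replacing $f_\xi$ by $f_\xi-f_\xi(x_0)$, we may assume that $\E|f_\xi(x)-F(x)|^p\le\sigma^p$ for all $x$. Form $\ell$ disjoint blocks of $m=\lfloor t/\ell\rfloor$ samples. Let $F_1,\dots,F_\ell$ be the block averages and $\hat F$ their pointwise median. Put $\eps=2^{13}\sigma m^{1/p-1}$, and draw $\hat x$ uniformly from
\[
\mathcal S=\{x\in\X^\circ:\hat F(x)\le\inf\hat F+6\eps\}.
\]
This set has positive volume because $\hat F$ is continuous and bounded below.

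For independent centered variables, $\E|\sum Y_i|^p\le2\sum\E|Y_i|^p$ \cite{BE}. Hence $\E|F_j(x)-F(x)|\le8^{-4}\eps$. Let $r(x)=\max\{\eps,\Delta(x)/2\}$. Call $x$ \emph{bad} if $|F_j(x)-F(x)|>r(x)$ for at least $\ell/4$ blocks, and \emph{good} otherwise. By Markov's inequality and a union bound over sets of blocks, $x$ is bad with probability at most
\[
2^\ell\big(8^{-4}\eps/r(x)\big)^{\ell/4}\le4^{-\ell}\big(\eps/r(x)\big)^{2n}.
\]
Let $\mathcal B$ be the set of bad points. Split $\X^\circ$ into $\X_{2\eps}$ and the layers $\X_{2^{i+1}\eps}\setminus\X_{2^i\eps}$, $i\ge1$. By \eqref{eq:vol},
\[
\frac{\E\vol\mathcal B}{\vol\X_\eps}\le4^{-\ell}\Big(2^n+\sum_{i\ge1}2^{(i+1)n-2(i-1)n}\Big)\le3\cdot4^{n-\ell}.
\]
As $4^\ell\ge4^{8n}/\beta^2$, with probability at least $1-\beta/2$ we have $\vol\mathcal B\le\beta2^{-n-2}\vol\X_\eps$. We work on this event.

Take any $y\in\X^\circ$. Since $(1+2^n)\vol\mathcal B<\vol\X_\eps$, there is $z\in\X_\eps$ such that $z$ and $(y+z)/2$ are both good. More than half of the blocks are accurate at both points. For these blocks, convexity gives
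\[
F_j(y)\ge2F_j\big((y+z)/2\big)-F_j(z)\ge2(F^*-\eps)-(F^*+2\eps).
\]
Thus $\inf\hat F\ge F^*-4\eps$. At good points $|\hat F-F|\le r$, so $\hat F\le F^*+2\eps$ on $\X_\eps\setminus\mathcal B$. It follows that $\mathcal S\supset\X_\eps\setminus\mathcal B$, and hence $\hat x$ is bad with conditional probability at most $\beta/2$. It also follows that $\hat F\le F^*+8\eps$ on $\mathcal S$. A good point $x\in\mathcal S$ therefore has $\Delta(x)-r(x)\le8\eps$, which implies $\Delta(x)\le16\eps$. Since $m\ge t/(2\ell)$, this is the stated bound.
\end{proof}

\section{Optimality}\label{s:lower}
The lower bound holds for every randomized rule that sees $\xi_1,\dots,\xi_t$ and returns a point $\hat x\in\X^\circ$. This includes all methods that use $t$ stochastic subgradients. It uses the standard device of rare informative samples \cite{NY,Vural}.

\begin{theorem}\label{t:lower}
Let $n,t\ge1$ and $\sigma>0$. In each of the following two settings, every such rule has an instance on which, with probability at least $3/8$,
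\[
\Delta(\hat x)\ge\frac\sigma{256}\min\left\{1,\frac nt\right\}^{1-1/p}.
\]
\begin{enumerate}
\item[(i)] $\X$ is a Euclidean ball, the sample functions are affine, and Assumption \ref{a:val} holds.
\item[(ii)] $\X$ is any convex body, the sample functions are $\gamma$-strongly convex for any prescribed $\gamma\ge0$, and Assumption \ref{a:noise} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Put
\[
q=\min\left\{1,\frac n{64t}\right\},\qquad H=\frac{\sigma\sqrt n}{8q^{1/p}},\qquad A=\frac{qH}{\sqrt n}=\frac{\sigma q^{1-1/p}}8.
\]
In case (i), assume that $\X$ is the unit ball and set $\gamma=0$. In case (ii), translate and dilate the coordinates so that $\X$ contains the ball of radius $2$ about the origin and the rescaled modulus satisfies $\gamma\le A/2$.

Draw $v$ uniformly from $\{-1,1\}^n$. Given $v$, let $\xi=0$ with probability $1-q$, and otherwise let $\xi=Hv_ie_i$, where $e_i$ is a uniformly chosen coordinate vector. Define
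\[
f_\xi(x)=\max\{-\xi^Tx,\ 3H\|x\|-4H\}+\frac\gamma2\|x\|^2.
\]
The maximum equals its first term when $\|x\|\le1$ and its second term when $\|x\|\ge2$. Since $p\le2$,
\[
(\E|\xi^Tx|^p)^{1/p}\le Hq^{1/p}\|x\|/\sqrt n=\sigma\|x\|/8.
\]
This verifies Assumption \ref{a:val} in case (i). In case (ii), $|f_\xi(x)-f_0(x)|$ is at most $|\xi^Tx|$, and it vanishes for $\|x\|\ge2$. Hence $(\E|f_\xi(x)-F(x)|^p)^{1/p}\le\sigma/2$ everywhere, and Assumption \ref{a:noise} holds.

Letting $x\to v/\sqrt n$ inside the unit ball shows that $F^*\le-3A/4$. Moreover $F(x)\ge-Av^Tx/\sqrt n$ everywhere, and $F(x)\ge0$ for $\|x\|\ge2$.

Let $I$ be the set of coordinates that occur in the samples. Since $\E|I|\le qt\le n/64$, we have $|I|\le n/16$ with probability at least $3/4$. Given the samples and $\hat x$, the signs $v_i$, $i\notin I$, are independent and uniform, so $\sum_{i\notin I}v_i\hat x_i\le0$ with conditional probability at least $1/2$. When both events occur, either $\|\hat x\|\ge2$ or $v^T\hat x\le2\sqrt{|I|}\le\sqrt n/2$. In both cases $F(\hat x)\ge-A/2$.

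Thus $\Delta(\hat x)\ge A/4$ with probability at least $3/8$ on average over $v$, and hence for some fixed $v$. Finally, $q^{1-1/p}\ge\frac18\min\{1,n/t\}^{1-1/p}$.
\end{proof}

\begin{remark}
Under Assumption \ref{a:val} every point has error at most $\sigma$. Theorems \ref{t:general} and \ref{t:lower}(i) therefore show that the minimax expected error, in the worst case over convex bodies in $\R^n$, equals $\sigma\min\{1,n/t\}^{1-1/p}$ up to absolute constants, for all $n$, $t$ and $p\in(1,2]$. In this sense, one subgradient of each sample function is as useful as the whole function.
\end{remark}

\begin{remark}
Under Assumption \ref{a:noise}, part (ii) applies to every convex body. It shows that Theorem \ref{t:sample} with $\beta=1/4$ is optimal up to an absolute constant. It also shows that, for fixed $p$ and $\sigma\ge C\eps$, the number of calls in Theorem \ref{t:adapt} is optimal up to its logarithm. Strong convexity does not improve either rate unless the noise is further restricted.
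\end{remark}

\section*{Conclusion}
In finite dimension, a pointwise $p$-th moment bound on differences of function values can replace the Lipschitz assumption in stochastic convex optimization. Under this bound alone, soft cuts with a time-varying step-size attain the worst-case optimal ergodic rate $\sigma(n/t)^{1-1/p}$ in expectation. When only the noise has bounded moments, the same rate holds for sample complexity, and for subgradient complexity up to a logarithm and with constant probability. We have not determined whether this logarithm can be confined to an additive term $n\log(V/\eps)$, or whether a subgradient method can match the confidence dependence of Theorem \ref{t:sample}. The methods use exact centroids and covariances, and an implementation based on log-concave sampling remains to be analyzed.

\end{document}
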